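# Accounting for Evaluation Uncertainty Can Make Policy Improvement Exponentially Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedification operator $\mathcal I_{\rm opt}$ of Oren et al. (2026) shrinks each estimated advantage according to its variance. It converges in finite-horizon MDPs when the evaluation noise vanishes. We show that this guarantee cannot be made polynomial in the horizon $H$. For every positive noise level and all large $H$, we construct an MDP with time-invariant variances on which $\mathcal I_{\rm opt}$ needs $e^{\Omega(H)}$ iterations to reach constant accuracy, at every constant temperature. An upper bound matches the exponent up to a constant factor. We then show that annealing does not remove the problem. If variances may depend on the history and be polynomially large in $H$, then for every monotone temperature schedule and every budget $T\le2^{H/3}$, some choice of variances leaves a constant expected gap at iteration $T$. In both noise models, the standard regularized operator, which ignores the variances, is polynomial at a suitable constant temperature.

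## 1 Introduction

Reinforcement Learning (RL) algorithms improve their policies using value estimates that contain errors. The standard regularized operator $\mathcal I_{\rm reg}$ takes the same step size for every action, however uncertain its value. Oren et al. (2026) derive an alternative, $\mathcal I_{\rm opt}$, from a Bayesian decision problem for a single update. It replaces each advantage by a posterior mean, so uncertain advantages move the policy less. They prove that it is a greedification operator, and that it converges almost surely in finite-horizon MDPs if the noise vanishes (their Theorems 3 and 4).

Their theorem gives no rate, whereas $\mathcal I_{\rm reg}$ has polynomial guarantees under unbiased noise. One might expect an operator that is told the true variances to inherit these guarantees. We prove that it does not, for two separate reasons.

First, the variance of an advantage depends on the policy through its baseline. Even fixed evaluation variances therefore produce step sizes that fluctuate during learning. We build an MDP that synchronizes these fluctuations with the signs of the advantages. For any fixed noise level and large $H$, it delays learning exponentially at every constant temperature (Theorem 1).

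Second, $\mathcal I_{\rm opt}$ can amplify noise. With history-dependent variances of polynomial size, exponentially small value fluctuations deep in the MDP grow to constant size at the initial state. This extends the lower bound to every monotone temperature schedule (Theorem 2).

We complement these results with an upper bound (Theorem 3). It shows that the exponent of Theorem 1 has the right dependence on the noise level, and that $\mathcal I_{\rm reg}$ solves both families in polynomially many iterations.

## 2 Preliminaries

We consider finite acyclic MDPs with initial state $s_0$, in which every episode ends within $H$ steps and all returns lie in $[0,1]$. Inserting single-action states puts such an MDP in time-indexed form.

We study Policy Iteration with noisy evaluation, as in the tabular experiment of Oren et al. (2026). The policy $\pi_0$ is uniform. Write $V_t,Q_t,A_t$ for the exact value, action value and advantage of $\pi_t$. At iteration $t$ the operator receives $\hat Q_t=Q_t+\epsilon_t$. Given the history $\mathcal F_t$, the errors are independent with $\epsilon_t(s,a)\sim\mathcal N(0,\sigma_t^2(s,a))$, and the operator knows these variances. The estimated advantage and its variance are

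$$\hat A_t(s,a)=\hat Q_t(s,a)-\sum_b\pi_t(b|s)\hat Q_t(s,b),$$

$$v_t(s,a)=(1-\pi_t(a|s))^2\sigma_t^2(s,a)+\sum_{b\ne a}\pi_t(b|s)^2\sigma_t^2(s,b).$$

**Definition 1 (Shrinkage Operator).** Let $\phi$ be positive, nonincreasing and Lipschitz, with $\phi(0)=1$. At temperature $\beta_t>0$, the operator $\mathcal I_\phi$ performs the update

$$\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp\big(w_t(s,a)\hat A_t(s,a)/\beta_t\big),\qquad w_t(s,a)=\phi(v_t(s,a)).$$

The choice $\phi\equiv1$ gives $\mathcal I_{\rm reg}$. The choice $\phi(v)=\tau^2/(\tau^2+v)$, where $\tau^2$ is the prior variance, gives $\mathcal I_{\rm opt}$.

The noise has *level* $\sigma^2$ if $\sum_a\sigma_t^2(s,a)\le\sigma^2$ for all $s$ and $t$. The weights then lie in $[1/\kappa,1]$, where $\kappa=1/\phi(\sigma^2)$. Our rates involve the Kantorovich constant

$$K=\frac{(1+\kappa)^2}{4\kappa}.$$

For $\mathcal I_{\rm reg}$ we have $K=1$. For $\mathcal I_{\rm opt}$ we have $K=1+\sigma^4/(4\tau^2(\tau^2+\sigma^2))$.

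## 3 Lower Bounds for Uncertainty-Aware Greedification

### 3.1 Fixed Variances and a Constant Temperature

In our first result, neither the noise distribution nor the operator changes over time.

**Theorem 1 (Fixed Variances).** There is an absolute constant $c>0$ with the following property. Let $\phi(\sigma^2)<1$, $\varepsilon\in(0,1/5]$ and $H\ge H_0(\phi,\sigma,\varepsilon)$. There are an MDP of horizon $H$, with $O(H)$ states, at most three actions per state and $V^*(s_0)=1$, and time-invariant variances of level $\sigma^2$, such that for every constant temperature $\beta>0$ the iterates of $\mathcal I_\phi$ satisfy

$$\Pr\Big[V_t(s_0)\le\varepsilon\ \text{ for all }t<(1+\beta)K^{c\varepsilon^4H}\Big]\ge0.99.$$

**Intuition:** Each state of a chain can continue towards the reward or take one of two nearly equal exits. Only one exit is evaluated with noise. While the policy uses that exit, its baseline is uncertain, so even the advantage of continuing is shrunk. We let the exit values of consecutive states overtake each other repeatedly. Evidence against continuing arrives while the quiet exit is in use, and evidence for continuing arrives while the noisy exit is in use. The resulting delays multiply along the chain. The proof is in Appendix A.1.

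### 3.2 Annealing the Temperature

Theorem 1 exploits the persistence of old evidence, and a decreasing temperature discounts old evidence. Indeed, with two actions and error-free values, the limit $\beta_t\to0$ is a greedy step whatever the weights, and $H$ greedy steps solve the MDP. Under noise, large steps create a different problem.

**Theorem 2 (Monotone Schedules).** For every $\tau>0$ there is $\varepsilon_0>0$ such that, for all large $H$, some MDP of horizon $H$ with $O(H^3)$ states and at most two actions per state has the following property. For every deterministic monotone schedule $(\beta_t)$ and every $T\le2^{H/3}$, there are $\mathcal F_t$-measurable variances of level $H^4\tau^2$ under which the iterates of $\mathcal I_{\rm opt}$ satisfy

$$\mathbb E[V^*(s_0)-V_T(s_0)]\ge\varepsilon_0.$$

**Intuition:** Noise can flip a decision whose logit is near zero. Ordinarily the action gap carries the logit away from zero, and the flips stop. Under $\mathcal I_{\rm opt}$ a large variance suspends this drift, so a state remains flippable if its worse action looks better a constant fraction of the time. Flips in deeper layers supply those moments. Each layer can then flip twice as often as the one below it, across a gap that is $\sqrt2$ times larger. The proof is in Appendix A.2.

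**Remark.** In both theorems the variances can be set to zero after the stated time. The instances then meet the hypotheses of the convergence theorem of Oren et al. (2026) on the noise.

## 4 An Upper Bound for Shrinkage Operators

**Theorem 3 (Upper Bound).** Let the variances be $\mathcal F_t$-measurable and of level $\sigma^2$. For $\varepsilon\in(0,1]$ put

$$\Gamma^2=2+8\sigma^2,\qquad \Lambda=1+\log|\mathcal A|,\qquad S=256H^2K^{H+1}\Lambda/\varepsilon^2.$$

For any constant $\beta\ge16H\Gamma^3S^2/\varepsilon$ and $T=\lceil\beta S\rceil$, the iterates of $\mathcal I_\phi$ satisfy $\mathbb E[V^*(s)-V_T(s)]\le\varepsilon$ at every state.

**Intuition:** With small steps, the optimality gap of a state is nearly monotone. We can therefore multiply the usual log-probability potential by the gap itself. This gives a quadratic inequality that loses a factor $K$ per layer. The proof is in Appendix A.3.

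For $\mathcal I_{\rm reg}$ the bound is polynomial in $H$, $\sigma$ and $1/\varepsilon$, which covers the instances of both lower bounds.

**We conclude:** *for fixed $\phi$ and $\sigma$ with $K>1$, a fixed number of actions (at least three), and the best constant temperature, the worst-case number of iterations needed for expected gap $1/2$ is $K^{\Theta(H)}$ as $H\to\infty$, with absolute constants in the exponent.* For $\mathcal I_{\rm opt}$ with $\sigma\le\tau$, this is $\exp(\Theta(H\sigma^4/\tau^4))$.

## 5 Connections to Prior Work

The convergence theorem of Oren et al. (2026) builds on the Limit-Sufficient Greedification condition of Oren et al. (2025). Both results are asymptotic.

The operator $\mathcal I_{\rm reg}$ is the tabular natural policy gradient. Its polynomial guarantees were developed by Even-Dar et al. (2009), Agarwal et al. (2021) and Lan (2023). For finite horizons, Barua and Khodadadian (2026) prove nearly optimal last-iterate sample bounds for a backward-sweep version, and a polynomial iteration lower bound for the exact method. We claim no novelty for the polynomiality of $\mathcal I_{\rm reg}$. Theorem 3 adapts the potential used in this line of work to unequal weights.

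The closest exponential lower bound is that of Li et al. (2021) for the softmax policy gradient. We borrow their plan of a chain whose convergence times compound. Their update multiplies advantages by visitation and action probabilities, which can be arbitrarily small, and their theorem concerns exact gradients and small steps. In Theorem 1 all weights can be within one percent of each other, and one instance works at every temperature. Anagnostides et al. (2026) also exploit the inertia of accumulated scores, for regularized learning in potential games.

Varying learning rates are known to harm mirror descent against adversarial losses (Orabona and Pál, 2018). Bubeck et al. (2017) handle expert-dependent rates through a weighted entropy. In our setting the losses cannot be chosen freely, since they must be the values of the algorithm's own policies in a fixed MDP. Theorem 2 uses the classical fact that a diffusion lingers where its noise is weak (Keilson and Wellner, 1978).

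## 6 Conclusions and Future Work

An update that is optimal for a one-step objective under uncertainty can be exponentially slower, when iterated, than an update that ignores the uncertainty. These are worst-case results with large constants, and they are consistent with the empirical gains reported for $\mathcal I_{\rm opt}$. We leave open whether Theorem 2 holds with time-invariant variances, and whether it extends to non-monotone or data-dependent schedules.

## A Proofs

### A.1 Fixed variances

Write $\delta=\kappa-1$ and $\bar\beta=1+\beta$. Every episode ends in success (return 1) or failure (return 0). We write $\pi_t\propto\exp(\theta_t/\beta)$, where the *score* $\theta_t$ is the running sum of $w\hat A$. Implicit constants depend only on $\phi$, $\sigma$ and the parameter $\lambda$ below.

**Definition 2 (Switch).** On a given run, a state $s$ is a $(T,\lambda)$-switch if $V_t(s)\le\lambda$ for $t<T$, and $1-V_t(s)\le\lambda(\bar\beta/t)^2$ for $t\ge(1+\lambda)T$. Its *area* is $E(s)=\sum_{t\ge0}(1-V_t(s))$.

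If $T\ge\bar\beta$, the terms with $t\ge(1+\lambda)T$ contribute $O(\bar\beta)$ to the area.

**Lemma 1 (Seed).** For $\lambda\le1/4$ and large $\ell$, there is a noise-free chain of $\ell$ states whose top state is, for every $\beta$, a $(T,\lambda)$-switch with $T\ge\bar\beta\sqrt\ell$.

*Proof.* State $i$ either continues to $i-1$ or stops with success probability $r_i=\lambda i/(2\ell)$. State 0 is success. Let $x_i$ be the score difference in favor of continuing, and $p_i$ the probability of continuing. Then $V(i)=r_i+p_i(V(i-1)-r_i)$, and $x_i$ has increments $V(i-1)-r_i$. Values are nondecreasing in $t$ by the policy improvement theorem, and tend to 1 by induction on $i$. Let $T$ be the first time that $V(\ell)>\lambda$.

Put $k=\lceil\log_{4/3}(2\ell/\lambda)\rceil$. Suppose $x_i\le0$ for all $i>m$ at time $t_0$. For $t_0\le t<t_0+\lceil\beta\rceil$ these states have $p_i\le3/4$. Hence $V(i)\le r_i+(3/4)^{i-m}\le r_{i+1}$ for $i\ge m+k$, and $x_i\le0$ for $i>m+k$ at time $t_0+\lceil\beta\rceil$. It follows that $T\ge\lfloor\ell/k\rfloor\lceil\beta\rceil\ge\bar\beta\sqrt\ell$.

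At time $T$ every value exceeds $\lambda$, because $V(i)\le\max(r_i,V(i-1))$. So every $p_i\ge\lambda/2$, and every $x_i$ subsequently grows at rate at least $\lambda/2$. Thus $1-V_t(\ell)\le(2\ell/\lambda)e^{-\lambda(t-T)/(2\beta)}$, which gives the tail bound for large $\ell$. ∎

**Lemma 2 (Timer).** Let $s$ be a $(T,\lambda)$-switch of area $E$, with $\lambda\le1/4$ and $T\ge\bar\beta$. For $u\in[1+4\lambda,3]$, let the noise-free state $s_u$ either continue to $s$ or stop with success probability $1-1/u$. Put $h_t=uV_t(s_u)-(u-1)$. Then $h_t\le1$ always, $h_t\le0$ for $t<T$, and

$$\sum_t|h_t-\mathbf 1\{t\ge uE\}|=O(\bar\beta).$$

Moreover, the probability of stopping is at most $e^{-(t/u-E)/\beta}$.

*Proof.* The score difference is $x_t=t/u-\sum_{i<t}(1-V_i(s))\ge t/u-E$. For $t\le(1+\lambda)T$ the sum is at least $t(1-\lambda)/(1+\lambda)$, so $x_t\le-\lambda t/3$. For later $t$ we have $x_t\le t/u-E+O(\bar\beta)$. The probability $p_t$ of continuing therefore satisfies $\sum_t|p_t-\mathbf 1\{t\ge uE\}|=O(\bar\beta)$. The claims follow from $h_t=p_t(uV_t(s)-u+1)$ and $uE\ge(1+\lambda)T$. ∎

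**Lemma 3 (Delay).** Let $\lambda\le1/50$, $J=\lceil51200\kappa/(\lambda^2\delta)\rceil$ and $M=50J^2$. Let $N$ be a large multiple of $M$. Above any state $s_{\rm in}$ one can add $O(N)$ states of total depth $N+1$, with fixed variances of level $\sigma^2$ and independently of $\beta$, so that the following holds outside an event of probability $o(1)$ as $N\to\infty$. If $s_{\rm in}$ is a $(T_{\rm in},\lambda)$-switch with integer $T_{\rm in}\ge\bar\beta N^{30}$, then the new top state is a $(T_{\rm out},10\lambda)$-switch with integer $T_{\rm out}\ge(400\kappa)^{N/M}T_{\rm in}$.

*Proof.* Put

$$\alpha=\lambda/8,\quad G=J\alpha\lambda\delta/16\ge400\kappa,\quad \zeta=\alpha/N,\quad \xi=N^{-2},\quad z=N^{-4}.$$

**Construction.** The main states are $0,\dots,N$. State 0 is the timer on $s_{\rm in}$ with $u=1/(1-8\lambda)$. *Round* $k$ consists of the states $kM<n\le(k+1)M$. Define the run-dependent time scales

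$$L_0=(1+4\lambda)E(s_{\rm in}),\qquad L_{k+1}=2E(kM+J^2).$$

For $y\in[1,1+3\lambda]$, a timer with $u=(1+4\lambda)y$ or $u=2y$ on the corresponding state approximates $\mathbf 1\{t\ge yL_j\}$. Its definition does not involve the value of $L_j$.

Divide $[1+\lambda,1+2\lambda)$ into equal *cells* numbered $0,\dots,2J-1$. For $p\in\{0,1\}$, call a cell *favored* if its number has parity $p$. Define two functions.

- The staircase $W_p$ is 0 before the cells and 1 after them. On cell $i$ it equals $(i+1)/(2J)$ if the cell is favored, and $i/(2J)$ otherwise.
- The function $\psi_p(y)$ equals $y$ outside $(1,1+3\lambda)$. It equals 0 at cell endpoints, $-1$ at midpoints of favored cells, and $1$ at the other midpoints. It is linear in between.

For $n$ in round $k$, with $p=n\bmod2$, set

$$B_n(t)=8\lambda+\alpha(1-2^{-n/M})+n\zeta+\sum_{j\le k}\alpha2^{j-n/M}W_p(t/L_j),$$

$$\Psi_n(t)=t+\sum_{j\le k}\big(L_j\psi_p(t/L_j)-t\big).$$

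Let $B_0=8\lambda$, and note that $B_n\le8.5\lambda$. Separating upward from downward jumps, write $\Psi_n'=F^+-F^-$. Here $F^\pm$ are nondecreasing step functions of size $O(N)$, with $F^+(0)=1$ and $F^-(0)=0$.

State $n$ has three actions:

- $\mathsf c$ continues to state $n-1$.
- $\mathsf q$ is a quiet exit with target value $B_n+zF^-$.
- $\mathsf x$ is a noisy exit with target value $B_n+zF^+$.

Action $\mathsf x$ has variance $\sigma^2$, and all other variances are zero. To realize a target $b_0+\sum_ib_i\mathbf 1\{t\ge t_i\}$, the action moves to the timer for $t_i$ with probability $b_iu_i$, succeeds with probability $b_0-\sum_ib_i(u_i-1)$, and fails otherwise. This is valid because $b_0\ge8\lambda$, $b_i\ge0$ and $b_0+\sum_ib_i\le9\lambda$. Whenever Lemma 2 applies with switch times at least $T_{\rm in}$, both exits satisfy

$$Q_t\le9\lambda,\qquad Q_t\le b_0\ \text{ for }t<T_{\rm in},\qquad\sum_t|Q_t-\text{target}(t)|=O(\bar\beta).\tag{1}$$

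**Dynamics.** At state $n$, actions $\mathsf c$ and $\mathsf q$ have weight $w=\phi(\pi_{\mathsf x}^2\sigma^2)$. Action $\mathsf x$ has weight $w'=\phi((1-\pi_{\mathsf x})^2\sigma^2)$. Let $m=w'(1-\pi_{\mathsf x})+w\pi_{\mathsf x}$. This is a Lipschitz function of $\pi_{\mathsf x}$ with values in $[1/\kappa,1]$, and it equals $1/\kappa$ at both endpoints. The score differences $Y=\theta_{\mathsf c}-\theta_{\mathsf q}$ and $X=\theta_{\mathsf x}-\theta_{\mathsf q}$ have increments

$$\Delta Y=w(Q_{\mathsf c}-Q_{\mathsf q}),\qquad\Delta X=m(Q_{\mathsf x}-Q_{\mathsf q}+\epsilon)+(w-w')\pi_{\mathsf c}(Q_{\mathsf c}-Q_{\mathsf q}).\tag{2}$$

We work on the event that $|\sum_{i<t}m_i\epsilon_i|\le\sigma Nt^{2/3}$ for all $t$ and $n$. Its complement has probability at most $2N\sum_{t\ge1}e^{-N^2t^{1/3}/2}=o(1)$. The rest of the proof is deterministic.

**Induction hypothesis.** Let $T_0=E(s_{\rm in})/(1-8\lambda)$. For $n\ge1$, let $T_n$ be the first $t\ge T_{\rm in}$ with $Y_t>-zt$. Let $\bar V_n$ equal $B_n$ before $T_n$ and 1 afterwards, and put $\bar E_n=\int_0^\infty(1-\bar V_n)$. We show that $T_n$ is finite and increasing in $n$, and that

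$$V_t(n)\le B_n(0)+z\quad\text{for }t<T_{\rm in},\tag{3}$$

$$1-V_t(n)\le1-V_t(s_{\rm in})+2(n+1)e^{-zt/\beta}\quad\text{for }t\ge(1+\xi)T_n,\tag{4}$$

$$\sum_{i<t}|V_i(n)-\bar V_n(i)|\le2\xi\min(t,T_n)\quad\text{for }t\ge T_{\rm in}.\tag{5}$$

We also show that each $n\ge1$ is a $(T_n,10\lambda)$-switch, so that Lemma 2 applies to it with parameter $1/4$. Finally, before treating a state $n$ of round $k$ we will know that

$$G\le\frac{L_{j+1}}{L_j}\le40G\ \ (j<k),\qquad\bar E_{kM}\le400L_k,\qquad(1+3\lambda)L_k\le T_{n-1}\le1200GL_k.\tag{6}$$

Lemma 2 gives (3)–(5) for $n=0$. For $n=1$, (6) follows from $(1+3\lambda)(1+4\lambda)(1-8\lambda)<1$. Now fix $n\ge1$.

**Step 1: continuing is rare before $T_n$.** Property (3) follows from (1) and from (3) for $n-1$. The same facts give $Y_t\le O(\bar\beta)-\zeta t/(2\kappa)$ for $t\le T_{\rm in}$. Since $\pi_{\mathsf c}\le e^{Y/\beta}$, the definition of $T_n$ yields

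$$\sum_{t<T_n}\pi_t(\mathsf c)=O(\bar\beta N^4).\tag{7}$$

**Step 2: the weights follow the sign of $\Psi_n$.** Fix $t\in[T_{\rm in},T_n]$. By (1), (2), (7) and $t\ge\bar\beta N^{30}$,

$$X_i=z\sum_{i'<i}m_{i'}\Psi_n'(i')+O(zN^{-5}t)\qquad(i\le t).$$

Call $i<t$ *mixed* if $|X_i|\le zN^{-5}t$. The function $\Psi_n$ has $O(N)$ linear pieces, with absolute slopes between 1 and $O(1)$. Two mixed times in one piece are $O(N^{-5}t)$ apart, so there are $O(N^{-4}t)$ mixed times.

At any other time, $\pi_{\mathsf x}$ is within $\pi_{\mathsf c}+e^{-N^{21}}$ of $\mathbf 1\{X_i>0\}$. Therefore $\sum_{i<t}|m_i-1/\kappa|=O(N^{-4}t)$, and

$$X_i=z\Psi_n(i)/\kappa+O(zN^{-4}t).$$

Consequently, all but $O(N^{-3}t)$ times are unmixed and have $\operatorname{sign}X_i=\operatorname{sign}\Psi_n(i)$.

Let $\omega=\kappa$ where $\Psi_n<0$, that is, on the favored cells of scales $0,\dots,k$. Let $\omega=1$ elsewhere. We have shown that $\sum_{i<t}|\kappa w_i-\omega(i)|=O(N^{-3}t)$. Together with (1), and (5) for $n-1$, this gives

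$$\kappa Y_t=-C(t)+O(\xi t),\qquad C(t):=\int_0^t\omega\,(B_n-\bar V_{n-1}).\tag{8}$$

**Step 3: $C(t)\ge\zeta t$ for $t\le T_{n-1}$.** Put $D=B_n-B_{n-1}-\zeta$, $\alpha_j=\alpha2^{j-n/M}$ and $\gamma_j=\alpha_jL_j/J^2$. We must show that $\int_0^t\omega D\ge0$. Let block $j$ start at $(1+\lambda)L_j$ and end where the next block starts, or at $T_{n-1}$ if $j=k$.

Before block 0 we have $D=\alpha_0(2^{1/M}-1)\ge\alpha_0/(2M)$. The integral therefore reaches at least $\gamma_0/100\ge\lambda\gamma_0/2$.

On block $j$ we have

$$D\ge\alpha_j(W_p-W_{1-p})(t/L_j)-2\alpha_j/M.$$

This also holds for the first state of a round, where $B_{n-1}$ lacks a nonnegative term. The difference $W_p-W_{1-p}$ equals $1/(2J)$ on favored cells, $-1/(2J)$ on the other cells, and 0 elsewhere. Each consecutive pair of cells thus contributes at least

$$\frac{\lambda L_j\alpha_j}{2J}\Big(\frac\delta{2J}-\frac{2(\kappa+1)}M\Big)\ge\frac{\lambda\delta\gamma_j}8.$$

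Within a pair, the integral falls at most $\lambda\gamma_j/2$ below its starting value. The $J$ pairs together contribute at least $16G\gamma_j/\lambda\ge800G\gamma_j$. By (6), the rest of the block costs at most $(2\alpha_j/M)\cdot1200GL_j=48G\gamma_j$. The surplus exceeds $\lambda\gamma_{j+1}/2$, because $\gamma_{j+1}\le80G\gamma_j$. Induction over the blocks proves the claim.

**Step 4: the state switches.** After $T_{n-1}$ we have $C'\ge-1$, so $C(t)\ge\zeta t/3$ up to time $(1+\zeta/2)T_{n-1}$. Since $\xi$ and $z$ are $o(\zeta)$, (8) implies $T_n>(1+\zeta/2)T_{n-1}$.

From time $(1+\xi)T_{n-1}$ onward, (1) and (4) give $Q_{\mathsf c}-Q_{\mathsf q}\ge1/2$. Hence $T_n$ is finite. Moreover $|Y_{T_n}|\le zT_n+1$, so $C(T_n)=O(\xi T_n)$.

By (2), the coefficient of $Q_{\mathsf c}-Q_{\mathsf q}$ in $\Delta(Y-X)$ is $w(1-\pi_{\mathsf c})+w'\pi_{\mathsf c}\ge1/\kappa$. Thus for $t\ge(1+\xi)T_n$,

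$$\min(Y_t,\,Y_t-X_t)\ge\frac{t-T_n}{2\kappa}-O(N^{-3}t)\ge zt.$$

This proves (4). For (5), the times before $T_n$ contribute $O(N^{-3}\min(t,T_n))$ by (1) and (7). The times up to $(1+\xi)T_n$ contribute at most $\xi T_n+1$, and later times contribute $O(\bar\beta N^5)$.

For $T_{\rm in}\le t<T_n$ we have $V_t(n)\le9\lambda+e^{-zt/\beta}$. With (3) and (4), this makes $n$ a $(T_n,10\lambda)$-switch.

**Step 5: the scales grow.** We have $(1-9\lambda)T_n\le\bar E_n\le T_n$, and $E(n)=(1+O(\xi))\bar E_n$ by (5). The definition of $C$ gives

$$\bar E_n-\bar E_{n-1}=\delta\int_{\{\Psi_n<0\}}(B_n-B_{n-1})-C(T_n).$$

The favored cells of scale $j$ have total length $\lambda L_j/2$. On them the integrand lies between $\alpha_j/(3J)$ and $2\alpha/(3J)$. The one exception is an extra term of at most $\alpha$ at scale $k$, for the first state of the round.

Now use $\alpha_k\ge\alpha/2$ and $\sum_{j\le k}L_j\le2L_k$. For large $N$, each state of round $k$ increases $\bar E$ by between $GL_k/J^2$ and $16GL_k/J^2$, and the first adds at most a further $GL_k$. It follows that:

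- Throughout the round, $\bar E_n\le802GL_k$, so $T_n\le1200GL_k$.
- After $J^2$ states, $\bar E\in[GL_k,18GL_k]$, so $G\le L_{k+1}/L_k\le40G$.
- The other $49J^2$ states add between $49GL_k$ and $784GL_k$, so $1.8L_{k+1}\le\bar E_{(k+1)M}\le400L_{k+1}$.

This restores (6) and completes the induction. Finally, $T_N\ge L_{N/M}\ge G^{N/M}T_{\rm in}$. ∎

**Proof of Theorem 1.** We have $(\delta/\kappa)^2\log(400\kappa)\ge\frac14\log K$. To see this, use $\log K\le\delta^2/4$ when $\delta\le1$, and $K\le\kappa$ otherwise. Lemma 3 therefore multiplies the switch time by at least $K^{c'\lambda^4N}$, for an absolute constant $c'>0$.

Start from Lemma 1 with $\ell=\lfloor H/3\rfloor$ and $\lambda=\varepsilon/100$. Apply Lemma 3 with the largest admissible $N\le\ell^{1/60}$. For large $H$, the resulting switch time exceeds $\bar\beta H^{30}$. Apply Lemma 3 again, with $\lambda=\varepsilon/10$ and the largest admissible $N\le H/2$.

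With probability $1-o(1)$, uniformly in $\beta$, the top state $s_0$ is a $(T,\varepsilon)$-switch with $T\ge\bar\beta K^{c\varepsilon^4H}$. The total depth is at most $H$, and always continuing earns return 1. ∎

### A.2 Monotone schedules

In this section $N=H-2$, $\kappa=N^4$, $\eta_t=1/\beta_t$ and $S_t=\sum_{i<t}\eta_i$. Thus $T\le2^{N/2}$. Asymptotic notation refers to $N\to\infty$ with $\tau$ fixed.

**Modes.** At a state with actions $\mathsf a,\mathsf b$, put variance $v$ on $\mathsf b$ only. Let $X=\log(\pi_{\mathsf a}/\pi_{\mathsf b})$ and $D=Q_{\mathsf a}-Q_{\mathsf b}$. Then

$$X_{t+1}=X_t+\eta_tm_t(D_t-\epsilon_t),\qquad m=\frac{\pi_{\mathsf a}}{1+\pi_{\mathsf a}^2v/\tau^2}+\frac{\pi_{\mathsf b}}{1+\pi_{\mathsf b}^2v/\tau^2}.$$

We use three variances.

- A *quiet* step has $v=0$ and $m=1$.
- A *kick* has $v=\tau^2$ and $m\in[1/2,1]$.
- A *damped* step has $v=(\kappa-1)\tau^2$ and $m\le(\kappa-1)^{-1/2}$.

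A damped step taken from $|X|\le1$ or $|X|\ge\log\kappa$ has $m\le6/\kappa$. We call its increment *small*. To *hold* means to take a damped step if $|X|\ge\log\kappa$, and a quiet step otherwise.

Over any fixed time interval, the sub-Gaussian maximal inequality bounds the range of the running sum of small increments by

$$\frac6\kappa\sum\eta_t|D_t|+\frac{12y\tau}{\sqrt\kappa}\Big(\sum\eta_t^2\Big)^{1/2},\tag{9}$$

with probability at least $1-2e^{-y^2/2}$. For high-probability statements we take $y=N^{1/4}$.

The initial state moves with equal probability to the top of a *chain* or of an *amplifier*. It suffices to force a constant expected gap in one of them. Steps that we do not specify are quiet.

#### A.2.1 The chain

The chain has states $0,\dots,N$. At state 0, action $\mathsf a$ earns 1, action $\mathsf b$ earns 0, and both stop. At state $i\ge1$, action $\mathsf a$ moves to $i-1$, and $\mathsf b$ stops with reward $r_i=3/4+i/(8N)$.

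Put $S^*=\max(N^{3/2},\eta_0)$. State 0 is always damped. State $i\ge1$ is quiet while $S_t<2^{i-1}S^*$, and holds afterwards. We claim that, with probability $1-o(1)$, for all $i$,

$$V_t(i)\le r_i+1/(16N)\quad\text{whenever }S_t<2^iS^*,$$

where $r_0=3/4$.

For $i=0$, either $t=0$ or $S_t<N^{3/2}$, so (9) keeps $|X_t|\le1$. For $i\ge1$, induction gives $D\le-1/(16N)$ during the quiet phase. That phase therefore has $V(i)\le r_i$, and it ends with $X\le-2^iS^*/(32N)$. While $S_t<2^iS^*$, the bound (9) is $o(2^iS^*/N)$. Hence $X\le-\sqrt N/32\le-\log\kappa$, which proves the claim.

The chain thus has gap at least $1/10$ whenever $S_T<2^NS^*$. This covers every nonincreasing sequence $\eta_t$, since then $S_T\le T\eta_0$. It remains to treat nondecreasing $\eta_t$ with $S_T\ge2^N$.

#### A.2.2 The amplifier

Fix a small absolute constant $\rho>0$. Then fix a large multiple $P$ of 64, depending on $\rho$ and $\tau$, with $g:=\tau/\sqrt P\le1/4$. Put

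$$g_j=2^{-j/2}g,\qquad P_j=2^jP,\qquad u_j=g_jP_j=\tau\sqrt{P_j}.$$

Layer 0 is a single output state. Each layer $j=1,\dots,N$ has two groups $\mathcal A_j,\mathcal B_j$ of $N^2$ states. In layer $j$, action $\mathsf a$ earns $g_j$ and moves to a uniform state of $\mathcal A_{j+1}$. Action $\mathsf b$ earns 0 and moves to a uniform state of $\mathcal B_{j+1}$. The episode ends after layer $N$. The gap at the output is at least $g\pi_{\mathsf b}$.

Let $s_j$ be the mean probability of $\mathsf a$ in $\mathcal A_j$ minus its mean probability in $\mathcal B_j$. All states of a layer have the same action-value difference, and

$$D_j=g_j+s_{j+1}D_{j+1},\qquad|D_j|\le3.5g_j.\tag{10}$$

**Choosing a window.** Steps smaller than $S_T/(2T)$ contribute at most half of $S_T$. The other steps fall into at most $N$ dyadic classes. By monotonicity, there are therefore $n$ consecutive iterations with $\eta_t\in[\eta,2\eta]$, where $\eta\ge2^{N/2-1}$ and $S_T\le4Nn\eta$. All earlier steps are at most $2\eta$.

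From now on, divide all steps and logits by $\eta$, and number the window $0,\dots,n-1$. The threshold for holding becomes $\zeta=(\log\kappa)/\eta$. Any logit bounded away from zero now selects an action with probability $1-o(1)$.

Let $n_0\ge2^{13}P$ be a large constant. If $n<n_0$, the output holds throughout, except for one kick at time 0. With probability $1-o(1)$, the bound (9) over the whole run is $o(1)$, and $|X_0|\le3$. The kick sends $X$ below $-1$ with a probability bounded below in terms of $\tau$. Then $X$ stays below $-1/2$ until the end of the run, which settles this case.

Otherwise, shorten the window by at most half so that $n=128P_J$, with $6\le J\le N/2$. The steps of the whole run sum to at most $8Nn$. Their squares, up to the end of the window, sum to at most $16Nn$. A state of layer $j\le J$ that has only held therefore satisfies, at any prescribed time in the window,

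$$|X|\le8g_j+o(g_jn/N)\quad\text{with probability }1-o(1).\tag{11}$$

This follows by applying (9) after its last quiet step, using $\zeta\le g_j$ and $\tau\sqrt n\le g_jn$.

**Tracking binary digits.** For layer $j$, divide the window into *slots* of length $P_j$ and *epochs* of length $128P_j$. Say that the layer *tracks* if

$$|s_j(t)-(-1)^{\lfloor t/P_j\rfloor}|\le0.02$$

outside the first $1/64$ of each slot.

**Lemma 4.** If layers $j+1,\dots,j+6$ track during an epoch of layer $j$, that epoch contains $P_j$ iterations with $D_j\le-g_j/2$ and $P_j$ iterations with $D_j\ge g_j/2$.

*Proof.* The epoch contains 64 slots of layer $j+1$, one for each pattern of the six target signs. All six tracking bounds apply in the second half of each such slot. For the pattern $(-,+,+,+,+,+)$, unrolling (10) gives

$$D_j/g_j\le1-0.98^6\sum_{i=1}^62^{-i/2}+3.5\cdot2^{-7/2}<-1/2.$$

The all-plus pattern gives $D_j/g_j>1/2$. ∎

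Set $t_j=0$ for $j\ge J-5$. For $1\le j\le J-6$, set

$$k_j=\lceil n/(2^{10}NP_j)\rceil,\qquad t_j=t_{j+1}+128P_j(k_j+1).$$

Then $t_1\le n/8+8P_J\le n/4$.

**Lemma 5.** The variances can be chosen so that, with probability $1-o(1)$, every layer $1\le j\le J$ tracks from time $t_j$ to the end of the window.

*Proof.* Consider a state of layer $j$, and measure its logit in units of $u_j$. Its target sign is $(-1)^{\lfloor t/P_j\rfloor}$ if it belongs to $\mathcal A_j$, and the opposite if it belongs to $\mathcal B_j$. Let $Y$ be $X$ times the target sign.

The state holds until $t_{j+1}$. In each later epoch it is *active* if $|X|\le3\rho^2$ at the start of the epoch, and *resting* otherwise.

- An active state begins each slot by kicking until $Y\ge2\rho^2$, or $Y\le-\rho$, or $P_j/64$ iterations have passed. The first outcome is a success, after which it holds for the rest of the slot. After a failure it holds for the rest of the epoch.
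- A resting state is quiet when $|X|>\rho^2$ and $D_j\operatorname{sign}X\le-g_j/2$. Otherwise it holds.

These choices are $\mathcal F_t$-measurable. We argue by downward induction on $j$. The deeper layers evolve autonomously, so we condition on their trajectories and assume that they track. The states of layer $j$ are then independent.

For one epoch, let $\Xi$ be the sum of three quantities: $\zeta/u_j$, the largest absolute increment, and the range of the running sum of small increments. Every increment is conditionally Gaussian, with absolute mean at most $7/P_j$ and variance at most $4/P_j$. The largest is therefore of order $\sqrt{\log P_j/P_j}$, with sub-Gaussian tails. By (9), the range is of order $\kappa^{-1/2}$, also with sub-Gaussian tails. For large $P$ and $N$, conditionally on the past,

$$\mathbb E\,e^{\Xi/\rho^3}\le2.\tag{12}$$

*Kicks usually succeed.* Suppose kicking starts from $Y\ge-4\rho^2$ and stops after $R$ steps, at $Y'$. A kick has variance at least $1/(4P_j)$, so it raises $Y^2$ in expectation by at least $(1/4-14\rho)/P_j\ge1/(8P_j)$. The overshoot obeys (12), so $\mathbb EY'^2=O(\rho^2)$ and $\mathbb ER=O(\rho^2P_j)$.

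Running out of time thus has probability $O(\rho^2)$. The expected total drift is $O(\rho^2)$ in absolute value, so $\mathbb EY'\ge-O(\rho^2)$. Since the positive part of $Y'$ has mean $O(\rho^2)$, we get $\Pr[Y'\le-\rho]=O(\rho)$.

Call an active epoch *good* if $\Xi\le\rho^2$ and all 128 slots succeed. When $\Xi\le\rho^2$, holding after a success keeps $Y\in[\rho^2,4\rho^2]$, and keeps $Y\le3\rho^2$ in every slot but the first. An active epoch is therefore good with probability $1-O(\rho)$, and a good epoch is followed by an active one.

For $j\ge J-5$, (11) makes the first epoch active with probability $1-o(1)$, and there are at most 32 epochs. All of them are good with probability $1-O(\rho)$.

*Resting states recover.* Let $j\le J-6$, and let $Z_k=|X|$ at the start of the $k$th epoch after $t_{j+1}$, counting from 0. An active epoch ends with $|X|\le\rho+\Xi$, by considering its last undamped step. A resting epoch ends with

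$$|X|\le\max(Z_k-1/2,\ \rho^2)+\Xi.\tag{13}$$

To prove (13), consider the last time at which $|X|$ is at most $\rho^2$ plus the largest increment. After that time the sign is constant, and every step is small or directed towards zero. If there is no such time, the sign is constant throughout, and Lemma 4 supplies inward movement of at least $P_jg_j/(2u_j)=1/2$.

In both cases $Z_{k+1}\le\max(Z_k-1/2,\rho)+\Xi$. By (12),

$$\mathbb Ee^{Z_{k+1}/\rho}\le e^{-1/(4\rho)}\,\mathbb Ee^{Z_k/\rho}+2e.$$

By (11), $Z_0\le k_j/4$ with probability $1-o(1)$. Given this event, $\mathbb Ee^{Z_k/\rho}\le12$ for $k\ge k_j$, so $\Pr[Z_k>1/2]\le\rho$. If $Z_k\le1/2$, then epoch $k+1$ is active with probability $1-O(\rho)$, by (13) or by the analysis of active epochs. Hence each epoch from $t_j$ onward is good with probability $1-O(\rho)$.

*Concentration.* For small $\rho$, at each required time, every state gives its target action expected probability at least $0.995$. By Hoeffding's inequality, both group averages are at least $0.99$, except with probability $e^{-\Omega(N^2)}$. A union bound over at most $2^{N/2}$ times and $N$ layers finishes the proof. ∎

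**Proof of Theorem 2.** The output holds outside the window. Inside the window it is quiet when $D_0\le-g/2$, and damped otherwise.

By (11), it enters the window with $|X|\le8g+o(n)$. By Lemmas 4 and 5, it takes at least $n/256$ quiet steps, which lower $X$ by at least $ng/512$. Its damped steps contribute drift $o(n)$ and a martingale of variance at most $4\tau^2n$. For large $n_0$, Chebyshev's inequality shows that it leaves the window with $X\le-ng/1024$, with probability at least $2/3$.

The remaining steps sum to at most $8Nn$, so by (9) they move $X$ by $o(n)$. With probability at least $1/2$, the output therefore has $\pi_{\mathsf b}\ge1/2$ at iteration $T$, and its gap is at least $g/2$. Together with the chain and the short-window case, this proves the theorem. ∎

### A.3 The upper bound

Put $\eta=1/\beta$ and $d=\eta^2\Gamma^2/2$. Then $S\le\eta T\le2S$ and $HTd\le\varepsilon/2$. Write $\mathbb E_t$ for expectation given $\mathcal F_t$.

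**Approximate improvement.** Fix a state $s$. Let $g=w_t\hat A_t(s,\cdot)$ and $I_t=\sum_a\pi_tw_tA_t^2$, and note that $\mathbb E_t\|g\|_\infty^2\le\Gamma^2$. Under the distribution proportional to $\pi_te^{\nu g}$, the mean of $Q_t$ has $\nu$-derivative $\operatorname{Cov}(Q_t,g)$. Its second derivative is at most $\|g\|_\infty^2$ in absolute value. With $\Delta\pi=\pi_{t+1}-\pi_t$, we obtain

$$\mathbb E_t\langle\Delta\pi,Q_t\rangle\ge\eta I_t-d,\qquad|\langle\Delta\pi,Q_t\rangle|\le\eta\|g\|_\infty/2.\tag{14}$$

In an acyclic MDP the value is multilinear in the policies of distinct states, and these are conditionally independent. Hence $\mathbb E_tV_{t+1}$ is the value of the policy $\mathbb E_t\pi_{t+1}$. The performance difference identity gives

$$\mathbb E_tV_{t+1}(s)\ge V_t(s)+\eta I_t-Hd.\tag{15}$$

In particular, $\eta\sum_{t<T}\mathbb EI_t\le2$.

**The potential.** Let $a^*$ be optimal at $s$, and define

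$$e_t=V^*(s)-V_t(s),\qquad f_t=Q^*(s,a^*)-Q_t(s,a^*),\qquad\ell_t=-\log\pi_t(a^*|s).$$

Then $A_t(s,a^*)=e_t-f_t$. Also $|\ell_{t+1}-\ell_t|\le2\eta\|g\|_\infty$, so $\mathbb E\ell_t\le5\Gamma S$ for $t\le T$. Writing $w_t^*=w_t(s,a^*)$, Hoeffding's lemma and Cauchy–Schwarz give

$$\mathbb E_t[\ell_{t+1}-\ell_t]\le-\eta w_t^*(e_t-f_t)+\eta\sqrt{I_t}+d.$$

Now condition also on the current noise at $s$, and apply (15) to its successors. The conditional mean of $e_{t+1}-e_t$ is at most $-\langle\Delta\pi,Q_t\rangle+Hd$. By (14),

$$\mathbb E_t[\ell_{t+1}(e_{t+1}-e_t)]\le d\ell_t+2d+Hd\,\mathbb E_t\ell_{t+1}.$$

Define $\|e\|^2=\eta\sum_{t<T}\mathbb Ee_t^2$, and telescope the nonnegative potential $e_t\ell_t$. The terms containing $d$ total at most $13H\Gamma STd\le1$. Therefore

$$\eta\sum_{t<T}\mathbb E[w_t^*e_t(e_t-f_t)]\le\Lambda+\sqrt2\,\|e\|.\tag{16}$$

**One layer costs a factor $K$.** Write $w_t^*=\bar w(1+r)$, where $\bar w=(1+1/\kappa)/2\ge1/2$. Then $r^2\le1-1/K$, and

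$$2(1+r)e(e-f)=e^2-f^2+(e-f)^2+2re(e-f)\ge e^2/K-f^2.$$

Substituting into (16) gives $\|e\|^2/K\le\|f\|^2+4\Lambda+4\sqrt2\|e\|$. Solving this quadratic inequality,

$$\|e\|\le\sqrt K\big(\|f\|+8\sqrt{K\Lambda}\big).$$

The quantity $f_t$ is a fixed average of the gaps at the successors of $(s,a^*)$. Minkowski's inequality and induction on the depth yield $\|e\|\le8HK^{(H+1)/2}\sqrt\Lambda$.

Some $t<T$ therefore has $\mathbb Ee_t\le\|e\|/\sqrt S\le\varepsilon/2$. By (15), $\mathbb Ee_T\le\mathbb Ee_t+HTd\le\varepsilon$, which proves Theorem 3. ∎
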